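# Log-Star Regret and Optimal Constants for Online Expert Selection in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal regret of choosing among expert policies online in a partially observed Markov decision process (MDP), when the $n$th choice is held for $T_n$ steps. For linearly growing $T_n$, Mazumdar et al. proved an $O(\log n)$ bound, assuming known mixing constants and large enough gaps $\Delta_e$. We show that the optimal regret is $(\sum_e\Delta_e)\log^*n+O(1)$, where $\log^*$ is the iterated logarithm. Our upper bound needs neither assumption, and our lower bound holds in every environment whose best steady-state reward is below one. Given a bound $H$ on the bias span of the best expert, we then find the optimal leading term for every nondecreasing schedule. For $T_n=1$, where regret is measured in MDP steps, this gives the exact worst-case coefficient of $\log n$, which is at most $(H+1)\sum_{e\ne e^*}1/\Delta_e$.

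## 1 Introduction

Learned control policies are expensive to train, and each tends to work only in conditions like those it was trained in. A system facing unknown conditions can carry several such policies, called *experts*, and decide at run time which one to trust. The difficulty is that every expert inherits the state left by its predecessor.

Mazumdar et al. [1] treat this as a multi-armed bandit (MAB) problem in which the $n$th pull follows an expert for $T_n$ steps and returns the average reward. Their main result, Proposition 4, assumes known mixing constants $K_e$ and gaps $\Delta_e>2K_e/T_0$. It states that
$$\mathbb E\,r(n)\le\sum_{e\ne e^*}\Big(\frac{32\log n}{(\Delta_e-2K_e/T_n)^2}+1+\frac{\pi^2}3\Big)\Big(\Delta_e+\frac{K_e}{T_0}\Big)+K_*\sum_{k<n}\frac1{T_k}.$$
For their schedule $T_n=T_0+cn$, this is $O(\log n)$.

Two questions remain. Is $\log n$ the right rate for that schedule? And what is achievable on other schedules, especially $T_n=1$, where $r(n)$ is the ordinary cumulative regret and the last term above is linear?

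The answer to the first question is no. On the same schedule, with the same regret and no prior knowledge, we obtain
$$\mathbb E\,r(n)\le\Big(\sum_e\Delta_e\Big)\log^*n+O(1).$$
No consistent controller improves on this by more than an additive constant, in any environment whose best steady-state reward is below one. The reason is that one trial of an expert at iteration $n$ yields about $n$ rewards. This evidence suffices until an iteration exponentially large in $n$.

For the second question, suppose the best expert is known to have bias span at most $H$. We identify a divergence $J_H$ that governs the optimal regret for every nondecreasing schedule. When $T_n=1$, our algorithm satisfies
$$\limsup_{n\to\infty}\frac{\mathbb E\,r(n)}{\log n}\le\sum_{e\ne e^*}\frac{\Delta_e}{J_H(\bar R^e,\bar R^*)}\le\sum_{e\ne e^*}\frac{H+1}{\Delta_e}.$$
The middle expression is optimal in the worst case over environments with the given steady-state rewards $\bar R^e\in(0,1)$.

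Proposition 7 contains the upper bounds, including a finite-time version. Proposition 9 contains the lower bounds.

### 1.1 Notation

Logarithms are natural, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most $1$. We write $\mathrm{KL}$ for relative entropy, $\pi_x$ for the Bernoulli law with mean $x$, and $\mathrm{kl}(x,\mu)=\mathrm{KL}(\pi_x\|\pi_\mu)$. For a transition matrix $Q$, we put $(\pi_x\otimes Q)(i,j)=\pi_x(i)Q(i,j)$.

Steps and iterations are indexed from $0$. Asymptotic notation refers to $n\to\infty$ with the environment, schedule and controller fixed.

## 2 Background

For independent rewards, Lai and Robbins [6] identified the optimal coefficient of $\log n$. The KL-UCB algorithm [8] attains the Bernoulli coefficient for all rewards in $[0,1]$. Graves and Lai [10] extended this theory to the choice of a control law in an observed, parametrized Markov chain.

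The model studied here is that of [1], whose bound reappears in [2]. Fiez et al. [3] improved that bound by letting the length of a pull grow with the number of earlier pulls of the same arm. Their rate is still $O(\log n)$. Section 3.6 obtains $O(\sqrt{\log n})$ on their schedule, for time-averaged feedback.

For regret measured in steps, the closest work is by Azar et al. [4] and Hira et al. [5]. Theorem 2 of [4] states a logarithmic bound in terms of the smallest gap and the largest bias span. The displayed bound is linear in the span, but the accompanying proof sketch bounds the number of plays quadratically in it. Hira et al. study Markovian bandits with hidden states. They obtain logarithmic regret when the spans are bounded in advance, and show that rarely switching algorithms cannot do so otherwise. To our knowledge, neither the $\log^*n$ rate nor the optimal coefficient under a span bound was known.

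Several of our tools have earlier sources.

- The index is modeled on KL-UCB [8]. Playing in growing blocks goes back to [9] and to UCB2 [7]. A slowly growing guess for the span is used in [4].
- León and Perron [11] showed that a two-state chain is extremal for Chernoff bounds among reversible chains with a given second eigenvalue. Our $J_H$ is the rate function of that chain. We show that it is also extremal under a bound on the bias span. Deriving concentration from the Poisson equation follows [12].
- The lower bounds use the change of measure of [6], partly in the form given in [13]. The obstacle posed by hidden states that are slow to reach is emphasized in [5].

## 3 Problem Formulation and Analysis

We first fix the model and decompose the regret. We then construct confidence bounds, analyze the resulting algorithm, and prove matching lower bounds.

### 3.1 Problem Statement

A controller is given a finite set of experts $\mathcal E$ and a *schedule* of positive integers $T_0\le T_1\le\cdots$. Put $t_n=\sum_{m<n}T_m$. At iteration $n$ the controller selects an expert $e_n$, as a possibly randomized function of its earlier choices and rewards. It follows this expert during steps $t_n,\dots,t_{n+1}-1$ and receives rewards $r_t\in[0,1]$.

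We call the schedule *polynomial* if $n^{p_0}\le T_n\le n^{p_1}$ for all large $n$, for some $0<p_0\le p_1$. The schedule $\lceil T_0+cn\rceil$ of [1] is polynomial.

### 3.2 Environment and Expert Assumptions

#### 3.2.1 Assumptions on the environment

The environment is a partially observed MDP with finitely many states, and each expert maps observations to actions. Composing these maps with the kernels of the MDP gives, for each $e$, a law of $(r_t,s_{t+1})$ given $s_t$. Only these laws and the initial distribution matter to the controller, so we identify an environment with them. Every family of such laws arises from an MDP, by giving each expert its own action.

#### 3.2.2 Assumptions on the experts

As in [1], each expert induces an irreducible aperiodic chain with steady-state reward $\bar R^e$, and the best expert $e^*$ is unique. Put $\bar R^*=\bar R^{e^*}$ and $\Delta_e=\bar R^*-\bar R^e$.

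Let $\mathcal F_t$ contain the full history up to $s_t$, including the choice in force at step $t$. The Poisson equation gives a *bias* function $h_e$, normalized to have minimum $0$, such that
$$\mathbb E[r_t+h_e(s_{t+1})\mid\mathcal F_t]=\bar R^e+h_e(s_t)\tag{1}$$
whenever $e$ is followed at step $t$. Its *span* is $H_e=\max h_e$, and we write $H_*=H_{e^*}$.

In [1], $K_e=C_e/(1-\alpha_e)$, where $C_e\alpha_e^t$ bounds the $\ell_1$ distance to stationarity after $t$ steps. Up to a constant, $h_e(s)=\sum_t(\mathbb E[r_t\mid s_0=s]-\bar R^e)$, and the $t$th term is at most $C_e\alpha_e^t/2$ in absolute value. Hence $H_e\le K_e$, so knowing $K_*$ supplies a bound on $H_*$.

We write $\mathcal M$ for the class of all these environments, and $\mathcal M_H$ for those with $H_*\le H$.

| Variable | Interpretation |
|---|---|
| $N_e(n)$ | Number of iterations $m<n$ with $e_m=e$ |
| $S_e(n)$ | Number of steps in those iterations |
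| $G_\varphi,\ G_I$ | Exploration counts (Definition 2) |
| $J_H$ | The divergence defined in (4) |
| $J_e$ | Shorthand for $J_H(\bar R^e,\bar R^*)$ |

### 3.3 The Multi-Armed Bandit Approach on a General Schedule

**Definition 1 (Regret [1]).** The regret after $n$ iterations is
$$r(n)=\sum_{m<n}\Big(\bar R^*-\frac1{T_m}\sum_{t=t_m}^{t_{m+1}-1}r_t\Big).$$

Call iteration $m$ a *switch* if $m=0$ or $e_m\ne e_{m-1}$. The decomposition in [1] pays for a transient at every iteration. It is enough to pay at the switches.

**Proposition 1 (Regret decomposition).** *Let $W(n)$ be the sum of $H_{e_m}/T_m$ over the switches $m<n$. For every controller,*
$$\Big|\mathbb E\,r(n)-\sum_e\Delta_e\,\mathbb E N_e(n)\Big|\le\mathbb E\,W(n),\tag{2}$$
$$W(n)\le\frac{H_*}{T_0}+\sum_{m<n:\ e_m\ne e^*}\frac{H_{e_m}+H_*}{T_m}.\tag{3}$$

*Proof.* By (1), the difference in (2) is the expectation of
$$\sum_{m<n}\frac{h_{e_m}(s_{t_{m+1}})-h_{e_m}(s_{t_m})}{T_m}.$$
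Take a maximal stretch $m=i,\dots,j$ with one expert $e$, and put $y_m=h_e(s_{t_m})\in[0,H_e]$. Its contribution is
$$-\frac{y_i}{T_i}+\sum_{m=i+1}^{j}\Big(\frac1{T_{m-1}}-\frac1{T_m}\Big)y_m+\frac{y_{j+1}}{T_j}.$$
The coefficients after the first are nonnegative and sum to $1/T_i$. The contribution is thus at most $H_e/T_i$ in absolute value, which proves (2). For (3), charge each switch to $e^*$ at $m\ge1$ to iteration $m-1$. ∎

It remains to count suboptimal iterations. An expert will need a certain number $\varphi(m)$ of steps by iteration $m$. Since later iterations are longer, the cheapest way to collect these steps is to wait as long as possible.

**Definition 2 (Exploration count).** Let $\varphi$ be positive, nondecreasing and unbounded. Set $g_0=-1$ and
$$g_k=\min\Big\{m>g_{k-1}:\sum_{1\le j<k}T_{g_j}<\varphi(m)\Big\},\qquad G_\varphi(n)=|\{k\ge1:g_k<n\}|.$$
For $I>0$, put $\varphi_I(m)=\log(m+3)/I$ and $G_I=G_{\varphi_I}$.

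The count is deterministic, tends to infinity, and satisfies $G_\varphi(n)\le1+\varphi(n)/T_0$.

**Proposition 2 (Comparison).** *For a set $A$ of iterations, let $B_A(m)=\sum_{j\in A,\,j<m}T_j$.*

(a) *If $B_A(m)<\varphi(m)$ for all $m\in A$, then $|A\cap[0,n)|\le G_\varphi(n)$.*

(b) *If $B_A(m)\ge\varphi(m)$ for all $m\ge M$, then $|A\cap[0,n)|\ge G_\varphi(n)-G_\varphi(M)$.*

*Proof.* (a) List $A$ as $a_1<a_2<\cdots$. Suppose $g_j\le a_j$ for $j<k$. Then $a_k>g_{k-1}$ and $\sum_{j<k}T_{g_j}\le B_A(a_k)<\varphi(a_k)$. Hence $g_k\le a_k$, and the claim follows by induction.

(b) Add to $A$ all $g_k<M$ with $k\ge1$, and list the resulting set as $a_1<a_2<\cdots$. It suffices to show that $a_k\le g_k$ for all $k$. This is clear when $g_k<M$. If $k$ is the first index with $a_k>g_k$, then $g_k\ge M$ and
$$B_A(g_k)\le\sum_{j<k}T_{a_j}\le\sum_{j<k}T_{g_j}<\varphi(g_k),$$
a contradiction. ∎

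**Proposition 3 (Growth of the exploration count).**

(a) *Suppose integers $n_1<n_2<\cdots$ satisfy $\exp(n_k^{\alpha})\le n_{k+1}\le\exp(n_k^{\alpha'})$ for large $k$, where $\alpha,\alpha'>0$. Then $|\{k:n_k<n\}|=\log^*n+O(1)$.*

(b) *If the schedule is polynomial and $\varphi(m)=C\log^q(m+3)$ with $C>0$ and $q\ge1$, then $G_\varphi(n)=\log^*n+O(1)$.*

(c) *If $T_n\sim c(\log n)^\beta$ with $c>0$, then*
$$G_I(n)\sim\begin{cases}(\log n)^{1-\beta}/\big((1-\beta)cI\big),&0\le\beta<1,\\ \log\log n/\log(1+cI),&\beta=1,\\ \log\log\log n/\log\beta,&\beta>1.\end{cases}$$

The proof is in Appendix A.

### 3.4 Upper Confidence Bound Algorithm

#### 3.4.1 Construction of confidence bounds

For $H\ge0$ and $\mu\in[0,1]$, let $Q_{H,\mu}$ be the transition matrix on $\{0,1\}$ with
$$Q_{H,\mu}(i,1)=\frac{\mu+Hi}{H+1}.$$
Its stationary law is $\pi_\mu$. For $x\in[0,1]$, define
$$J_H(x,\mu)=\min_\nu\mathrm{KL}(\nu\,\|\,\pi_x\otimes Q_{H,\mu}),\tag{4}$$
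where $\nu$ ranges over laws on $\{0,1\}^2$ with both marginals equal to $\pi_x$. This is a one-dimensional convex minimization, and $J_0=\mathrm{kl}$.

**Proposition 4 (Properties of the divergence).**

(a) *$J_H(x,\mu)$ is lower semicontinuous in $(x,\mu)$ and nonincreasing in $H$. On $\{x\le\mu\}$ it is nonincreasing in $x$ and nondecreasing in $\mu$.*

(b) *$(\mu-x)^2\le(H+1)J_H(x,\mu)\le\mathrm{kl}(x,\mu)$.*

(c) *Let $0<x<\mu<1$ and $Q=Q_{H,\mu}$. There is $b\in(0,\frac1{H+1})$ such that, with $\ell(z)=1-bz$,*
$$P(i,j)=Q(i,j)\,\frac{\ell((H+1)j)}{\ell(\mu+Hi)}$$
*is a transition matrix with stationary law $\pi_x$. Moreover,*
$$J_H(x,\mu)=\mathrm{KL}(\pi_x\otimes P\,\|\,\pi_x\otimes Q)=-\lambda x-\log\ell(\mu),\qquad\lambda=\log\frac{\ell(\mu+H)}{\ell(\mu)\ell(H+1)}>0.$$

The proof is in Appendix B. We now show that no expert of span at most $H$ has a worse deviation exponent than the chain $Q_{H,\mu}$.

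**Proposition 5 (Chernoff bound under a span constraint).** *Let $H\ge H_e$ and $0\le x<\mu\le\bar R^e$, with $\mu<1$. Fix a controller and integers $S,k\ge1$. Consider the event that $e$ is followed for at least $S$ steps, that the first $S$ of them form at most $k$ intervals of time, and that their average reward is at most $x$. Its probability is at most*
$$\Big(1+\frac H{1-\mu}\Big)^k\exp\big(-SJ_H(x,\mu)\big).$$

*Proof.* By lower semicontinuity we may assume $x>0$. Take $\ell$ and $\lambda$ from Proposition 4(c). We claim that
$$\exp(-\lambda r)\,\ell(\mu+h)\le\ell(\mu)\,\ell(r+h)\qquad\text{for }r\in[0,1],\ h\in[0,H].\tag{5}$$
The left side minus the right is convex in $r$ and affine in $h$, so it suffices to check the four corners.

- At $(r,h)=(0,0)$ and $(1,H)$ there is equality.
- At $(0,H)$ the claim is $1-b(\mu+H)\le(1-b\mu)(1-bH)$, which holds.
- At $(1,0)$ it is $\ell(\mu)\ell(H+1)\le\ell(1)\ell(\mu+H)$. This reduces to $\mu(H+1)\le\mu+H$, which holds.

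For each step $t$ at which $e$ is followed, put
$$\xi_t=\frac{\exp(-\lambda r_t)\,\ell(\mu+h_e(s_{t+1}))}{\ell(\mu)\,\ell(\mu+h_e(s_t))}.$$
Since $\ell$ is affine and decreasing, (5) and (1) give
$$\mathbb E[\xi_t\mid\mathcal F_t]\le\frac{\ell(\bar R^e+h_e(s_t))}{\ell(\mu+h_e(s_t))}\le1.$$
The running product of the $\xi_t$, stopped after $S$ factors, is therefore a nonnegative supermartingale. Its limit has mean at most $1$.

The bias factors telescope within each interval. On the stated event, the limit is thus at least
$$\exp(-\lambda xS)\,\ell(\mu)^{-S}\Big(\frac{\ell(\mu+H)}{\ell(\mu)}\Big)^k=\exp\big(SJ_H(x,\mu)\big)\Big(\frac{\ell(\mu+H)}{\ell(\mu)}\Big)^k.$$
As $b<1/(H+1)$, we have
$$\frac{\ell(\mu)}{\ell(\mu+H)}=1+\frac{bH}{1-b(\mu+H)}\le1+\frac H{1-\mu}.$$
Markov's inequality completes the proof. ∎

Replacing $r_t$ by $1-r_t$ and $h_e$ by $H_e-h_e$ gives the corresponding bound for upper deviations.

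To define the index, put
$$f(n)=\log(n+3)+2\log\log(n+3),\qquad\gamma(S,H)=\log^2(1+S)\log(1+HS)+2\log(1+S).$$
An expert with average reward $X$ over $S\ge1$ steps receives the index
$$U(S,X;n,H)=\frac1S+\sup\big\{\mu\in[X,1]:SJ_H(X,\mu)\le f(n)+\gamma(S,H)\big\}.$$
An unused expert has index $+\infty$. The index is nondecreasing in $n$ and in $H$.

Finally, define $S^+>S$ by $\log^2(1+S^+)=\log^2(1+S)+1$. Then $1+S^+<3(1+S)$, and $S^+/S\to1$ as $S\to\infty$.

> **Algorithm 1: Span-based upper confidence bounds**
>
> **Input:** the experts, the schedule, and a nondecreasing sequence $\hat H_n\ge0$.
>
> Starting from $n=0$, repeat:
>
> 1. Choose $e$ maximizing $U(S_e(n),X_e;n,\hat H_n)$, where $X_e$ is the average reward over all past steps of $e$.
> 2. Set $S=S_e(n)$.
> 3. Follow $e$ for whole iterations, advancing $n$, until $S_e(n)\ge S^+$.

We call one pass through this loop a *run*. When a run of $e$ ends with step count $S$, the expert has had at most $\log^2(1+S)$ runs. We use two inputs: $\hat H_n=H$ when a bound $H\ge H_*$ is known, and the *prior-free* input $\hat H_n=\log(n+3)$.

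#### 3.4.2 Regret bounds for the algorithm

**Proposition 6 (Number of suboptimal iterations).** *Let $e\ne e^*$.*

(a) *With input $H\ge H_*$, we have $\mathbb EN_e(n)\le G_I(n)+O(1)$ for every $I\in(0,J_e)$.*

(b) *With the same input, let $\tau_e=(H+H_e+2)/\Delta_e^2$. For a universal constant $C$ and every $n$,*
$$\mathbb EN_e(n)\le G_{\Delta_e^2/(3H+3)}(n)+6+\frac{C\tau_e\log^3\tau_e}{T_0}.$$

(c) *With the prior-free input, $\mathbb EN_e(n)\le G_\varphi(n)+O(1)$ for $\varphi(m)=\log^3(m+3)$.*

*Proof.* Write $X_{e,S}$ for the average reward over the first $S$ steps of $e$.

*Step 1: underestimating the best expert.* Call $n$ bad if $U(S,X_{e^*,S};n,H_*)<\bar R^*$ for some $S$ at which a run of $e^*$ ends. For such an $S$, the number $\mu_S=\bar R^*-1/S$ satisfies
$$X_{e^*,S}<\mu_S,\qquad SJ_{H_*}(X_{e^*,S},\mu_S)>f(n)+\gamma(S,H_*).$$
The values of $X_{e^*,S}$ satisfying these inequalities form an interval starting at $0$, if there are any. Apply Proposition 5 to each $x$ in this interval, with $k=\lfloor\log^2(1+S)\rfloor$, and take the supremum over $x$. Since $1-\mu_S\ge1/S$,
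$$\Pr(n\text{ is bad})\le\sum_{S\ge1}(1+H_*S)^{\log^2(1+S)}\exp\big(-f(n)-\gamma(S,H_*)\big)\le\exp(-f(n)).$$
The bad values of $n$ form an initial segment $[0,M)$, and $\mathbb EM\le\sum_n\exp(-f(n))\le1/\log2$.

*Step 2: overestimating $e$.* Fix $\varepsilon\in(0,\Delta_e/3)$ and put $\sigma=(H_e+1)/\varepsilon^2\ge9$. Let $V$ be the largest $S$ at which a run of $e$ ends with $X_{e,S}>\bar R^e+2\varepsilon$, or $0$ if there is none.

Apply Proposition 5 to the rewards $1-r_t$, with $\mu=1-\bar R^e-\varepsilon$ and $x=\mu-\varepsilon$. By Proposition 4(b), a given $S$ has this property with probability at most
$$\exp\big(\log^2(1+S)\log\sigma-S/\sigma\big).$$
For a universal $C_1$, this is at most $S^{-3}$ whenever $S\ge C_1\sigma\log^3\sigma$. Thus $V$ is finite almost surely, and $\mathbb EV\le C_1\sigma\log^3\sigma+2$.

*Step 3: the remaining runs.* Choose constants $n_0$ and $S_0$ with $\hat H_{n_0}\ge H_*$ and $S_0\ge1/\varepsilon$. Put $M'=\max(M,n_0)$ and $V'=\max(V,S_0)$. Call a run of $e$ *regular* if it starts at an iteration $m\ge M'$ with step count $S>V'$.

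At the start of a regular run, the index of $e$ is at least that of $e^*$, hence at least $\bar R^*$. Also $1/S<\varepsilon$ and $X_{e,S}\le\bar R^e+2\varepsilon$. Proposition 4(a) gives
$$SJ_{\hat H_m}(\bar R^e+2\varepsilon,\bar R^*-\varepsilon)\le f(m)+\gamma(S,\hat H_m).\tag{6}$$
In Step 4 we choose the constants so that (6) implies $S^+\le\varphi(m)$, for the function $\varphi$ in question. Every iteration $m'$ of a regular run then has $S_e(m')<S^+\le\varphi(m')$. By Proposition 2(a), at most $G_\varphi(n)$ of these iterations precede $n$.

Any run starting at iteration $m$ has $S\le mT_m$ and needs at most $2(1+S)$ further steps. It therefore lasts at most $2(m+1)$ iterations, so the runs starting before $M'$ lie within the first $3M'$ iterations. In a run starting with $S\le V'$, every iteration begins with step count below $3(1+V')$. Altogether,
$$N_e(n)\le G_\varphi(n)+3M'+1+\frac{3(1+V')}{T_0}.\tag{7}$$

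*Step 4: choosing the constants.* For (a), take $I'\in(I,J_e)$. By lower semicontinuity, the divergence in (6) exceeds $I'$ if $\varepsilon$ is small. Since $\gamma(S,H)=o(S)$ and $S^+/S\to1$, (6) gives $I'S^+\le f(m)$ if $S_0$ is large. If $n_0$ is large, then $f(m)/I'\le\varphi_I(m)$.

For (b), take $\varepsilon=\Delta_e/30$ and $n_0=0$. The divergence in (6) is at least $0.81\Delta_e^2/(H+1)$. Let $S_0=C_2\tau_e\log^3\tau_e$, with a universal $C_2$ so large that $S_0\ge1/\varepsilon$ and that $S\ge S_0$ implies $\gamma(S,H)\le S/(100\tau_e)$ and $S^+\le1.2S$. Using $f(m)\le2\log(m+3)$, we get
$$S^+\le\frac{1.2(H+1)f(m)}{0.8\Delta_e^2}\le\frac{3(H+1)\log(m+3)}{\Delta_e^2}.$$
Here $\sigma\le900\tau_e$ and $\tau_e\ge2$, so $\mathbb EV'$ is at most a universal multiple of $\tau_e\log^3\tau_e$. Also $3\mathbb EM'+1\le6$.

For (c), take $\varepsilon=\Delta_e/6$ and put $L=\log(m+3)$. If $S\ge L^3/6$, the left side of (6) is at least a constant times $S^{2/3}$, while the right side is at most a constant times $S^{1/3}$. This is impossible if $S_0$ is large. Hence $S^+\le6S<L^3$.

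Taking expectations in (7) proves all three statements. ∎

We can now state the main upper bounds.

**Proposition 7 (Regret of Algorithm 1).**

(a) *On a polynomial schedule, the prior-free algorithm satisfies, in every environment of $\mathcal M$,*
$$\mathbb E\,r(n)\le\Big(\sum_e\Delta_e\Big)\log^*n+O(1).$$
*The same holds with any input $H\ge H_*$.*

(b) *On every schedule, with input $H\ge H_*$ and for any numbers $I_e\in(0,J_e)$,*
$$\mathbb E\,r(n)\le(1+o(1))\sum_{e\ne e^*}\Delta_eG_{I_e}(n).$$
*In particular, $\limsup\mathbb E\,r(n)/\log n\le\sum_{e\ne e^*}\Delta_e/J_e$ when $T_n=1$.*

(c) *On every schedule, with input $H\ge H_*$ and for every $n$,*
$$\mathbb E\,r(n)\le\sum_{e\ne e^*}\Big(G_{\Delta_e^2/(3H+3)}(n)+6+\frac{C\tau_e\log^3\tau_e}{T_0}\Big)\Big(\Delta_e+\frac{H_e+H_*}{T_0}\Big)+\frac{H_*}{T_0}.$$

*Proof.* (a) Every switch starts a run. At most $|\mathcal E|(1+\log^2(1+t_m))=O(\log^2m)$ runs start before iteration $m$. Grouping the switches into dyadic blocks gives the deterministic bound
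$$W(n)\le O(1)+\sum_{j\ge1}\frac{O(j^2)}{T_{2^j}}=O(1).$$
Now combine (2) with Propositions 6 and 3(b).

(b) For each $\delta>0$ there is a constant $C_\delta$ with
$$W(n)\le\delta\sum_{e\ne e^*}N_e(n)+C_\delta.$$
If $T_n\to\infty$, this follows from (3). If $T_n\le T$ for all $n$, it follows because there are at most $1+2\sum_{e\ne e^*}\big(1+\log^2(1+TN_e(n))\big)$ switches. Apply (2) and Proposition 6(a), and let $\delta\to0$. For $T_n=1$, use $G_I(n)\le1+\log(n+3)/I$ and let $I_e\uparrow J_e$.

(c) Combine (2), (3) and Proposition 6(b). ∎

### 3.5 Lower Bounds

As in [6], we must exclude controllers that do well in one environment by failing in another.

**Definition 3 (Consistency).** A controller is *consistent* on a class if, for every environment in the class and every $\alpha>0$, it has $\mathbb E\,r(n)\le n^\alpha$ for all large $n$.

By Proposition 7, Algorithm 1 with input $H$ is consistent on $\mathcal M_H$. On polynomial schedules its prior-free version is consistent on $\mathcal M$.

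On a growing schedule, a lower bound on $\mathbb ES_e(n)$ is not enough, because a single late iteration could supply all those steps. We need a bound that holds at all large times simultaneously.

**Proposition 8 (Change of measure).** *Suppose $T_n\to\infty$. Let $\Pr$ and $\Pr'$ be the laws of one controller in two environments. Assume that in the second environment $e$ is the best expert and the controller is consistent. Assume also that, for some $I_0,c,C>0$ and all $n$ and $s>0$,*
$$\Pr(S_e(n)\le s)\le\exp(I_0s)\,{\Pr}'(S_e(n)\le s)+C\exp(-cs).\tag{8}$$
*Then for every $I>I_0$ there is a random $M_e$, with $\mathbb E\log(M_e+3)<\infty$, such that under $\Pr$*
$$S_e(m)\ge\varphi_I(m)\qquad\text{for all }m\ge M_e.\tag{9}$$

*Proof.* Let $\Delta'$ be the smallest positive gap in the second environment. Since $T_n\to\infty$, Proposition 1 gives
$$\mathbb E'r(n)\ge\tfrac12\Delta'\,\mathbb E'[n-N_e(n)]-O(1).$$
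So $\mathbb E'[n-N_e(n)]\le n^{o(1)}$.

Take $s=\varphi_I(2n)$. As $N_e(n)\le S_e(n)$, Markov's inequality gives $\Pr'(S_e(n)\le s)\le n^{-1+o(1)}$. By (8), $\Pr(S_e(n)\le\varphi_I(2n))=O(n^{-c'})$ for some $c'>0$.

Let $j_0$ be the largest $j$ with $S_e(2^j)\le\varphi_I(2^{j+1})$, or $0$ if there is none. It has a geometric tail. Put $M_e=2^{j_0+1}$. If $m\ge M_e$ and $2^j\le m<2^{j+1}$, then
$$S_e(m)\ge S_e(2^j)>\varphi_I(2^{j+1})\ge\varphi_I(m).\qquad∎$$

**Proposition 9 (Matching lower bounds).**

(a) *Let the schedule be polynomial and the controller consistent on $\mathcal M$. In every environment with $\bar R^*<1$,*
$$\mathbb E\,r(n)\ge\Big(\sum_e\Delta_e\Big)\log^*n-O(1).\tag{10}$$

(b) *Fix any schedule, any $H\ge0$, any values $\bar R^e\in(0,1)$ with a unique maximum, and any numbers $I_e>J_e$. There is an environment in $\mathcal M_H$ with these steady-state rewards in which every controller consistent on $\mathcal M_H$ has*
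$$\mathbb E\,r(n)\ge(1-o(1))\sum_{e\ne e^*}\Delta_eG_{I_e}(n).$$
*If the schedule is polynomial, (10) also holds in this environment.*

*Proof.* (a) Fix $e\ne e^*$. We build a second environment by adding a hidden bit $z_t$ to the state, leaving the dynamics of $s_t$ unchanged. The initial bit is a fair coin. Each later bit is a fresh fair coin, with one exception: if $e$ is followed and $z_t=1$, then the reward is replaced by $1$, and $z_{t+1}=1$ with probability $1-\eta$, where $\eta\in(0,1)$.

Under any one expert, the two coordinates are independent irreducible aperiodic chains, so their product is irreducible and aperiodic. The steady-state reward of $e$ becomes at least $1/(1+2\eta)$, which exceeds $\bar R^*$ for small $\eta$. The other steady-state rewards do not change.

Couple the two environments using fair coins independent of the original trajectory. They agree until the first step at which $e$ is followed and the coin shows $1$. Therefore
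$${\Pr}'(S_e(n)\le s)\ge\mathbb E\big[2^{-S_e(n)}\,\mathbb I\{S_e(n)\le s\}\big]\ge2^{-s}\Pr(S_e(n)\le s).$$
This is (8) with $I_0=\log2$, so (9) holds with $I=1$.

We now deduce (10) from (9), for an arbitrary $I$. Put $w_m=\Delta_e-(H_e+H_*)/T_m$, which is nondecreasing in $m$. Let $n_{k+1}=\lceil\exp(n_k^{p_1+2})\rceil$, with $n_1$ so large that $w_{n_1}\ge0$ and $\varphi_I(n_{k+1})>t_{n_k}$ for all $k$.

If $n_{k+1}\ge M_e$, then $S_e(n_{k+1})>t_{n_k}\ge S_e(n_k)$. So $e$ is selected at least once in $[n_k,n_{k+1})$. It follows that
$$\mathbb E\sum_{m<n:\ e_m=e}w_m\ \ge\sum_{k:\ n_{k+1}\le n}w_{n_k}\Pr(M_e\le n_{k+1})-O(1).$$
Both $\sum_k1/T_{n_k}$ and $\sum_k\Pr(M_e>n_{k+1})$ converge, the latter by Markov's inequality for $\log(M_e+3)$. By Proposition 3(a), the right side is at least $\Delta_e\log^*n-O(1)$. Summing over $e\ne e^*$ and using Proposition 1 gives (10).

(b) Bounded schedules are treated in Appendix C. Here we assume $T_n\to\infty$.

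Put $\mu=\bar R^*$ and $P_{e^*}=Q_{H,\mu}$. For $e\ne e^*$, let $P_e$ be the matrix of Proposition 4(c) with $x=\bar R^e$. The environment has states $\{0,1\}$, starts at $0$, moves by $P_e$ under expert $e$, and pays $r_t=s_{t+1}$. All transition probabilities are positive. The best expert has bias $h(s)=Hs$, so the environment lies in $\mathcal M_H$.

Fix $e\ne e^*$ and $I_0\in(J_e,I_e)$. In the second environment, replace $P_e$ by $Q'=Q_{H,\mu'}$, where $\mu'\in(\mu,1)$ is so close to $\mu$ that
$$D:=\mathrm{KL}(\pi_x\otimes P_e\,\|\,\pi_x\otimes Q')<I_0.$$
This environment lies in $\mathcal M_H$ and has best expert $e$.

Let $\psi(i,j)=\log(P_e(i,j)/Q'(i,j))$, and let $\Lambda_S$ be the sum of $\psi(s_t,s_{t+1})$ over the first $S$ steps of $e$. The likelihood ratio of the first $n$ iterations is $\exp(\Lambda_{S_e(n)})$. Hence
$$\Pr(S_e(n)\le s)\le\exp(I_0s)\,{\Pr}'(S_e(n)\le s)+\Pr\Big(\max_{S\le s}\Lambda_S>I_0s\Big),$$
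where the maximum is over the step counts that are reached.

The Poisson equation provides $v$ with $\sum_jP_e(i,j)(\psi(i,j)+v(j))=D+v(i)$. So $\Lambda_S-DS$ is the sum of a martingale in $S$, frozen after the last step of $e$, and a boundary term. The martingale has increments bounded by a constant $B$. The boundary term is at most $|v(1)-v(0)|$ for each iteration involved. For $S\le s$, the number of iterations involved is at most $1+\max\{k:t_k\le s\}=o(s)$.

By the maximal Azuma–Hoeffding inequality [14], such a martingale exceeds $y$ within $s$ steps with probability at most $\exp(-y^2/(2B^2s))$. Taking $y=(I_0-D)s/2$ proves (8) for large $s$, and enlarging $C$ covers the rest.

Thus (9) holds with $I=I_e$. By Proposition 2(b),
$$\mathbb EN_e(n)\ge G_{I_e}(n)-\mathbb E\,G_{I_e}(M_e)\ge G_{I_e}(n)-O(1).$$
For every $\delta>0$, Proposition 1 gives $\mathbb E\,r(n)\ge\sum_{e\ne e^*}(\Delta_e-\delta)\mathbb EN_e(n)-O(1)$, and the claim follows. On a polynomial schedule, (9) also yields (10), as in part (a). ∎

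### 3.6 Comments

The analysis extends to the schedule of Fiez et al. [3].

**Corollary 1 (Expert-dependent schedules).** *Suppose that an expert selected $k$ times before is next followed for $T_0+\zeta k$ steps, where $\zeta$ is a positive integer. Define regret through the average reward of each iteration, as before. Then Algorithm 1 with input $H\ge H_*$ has $\mathbb E\,r(n)=O(\sqrt{\log n})$.*

*Proof.* The length of an iteration is known when it starts, and lengths are nondecreasing along the iterations of each expert. The proofs of (2), of (6), and of the bound $2(m+1)$ on the length of a run use nothing more.

So, outside the first $3M'$ iterations, each iteration $m<n$ of $e\ne e^*$ starts with step count below $\varphi_I(n)+3(1+V')$, for a fixed $I\in(0,J_e)$. Since $k$ selections supply at least $\zeta k(k-1)/2$ steps, $\mathbb EN_e(n)=O(\sqrt{\log n})$. There are at most $1+2\sum_{e\ne e^*}N_e(n)$ switches, and (2) finishes the proof. ∎

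The two lower bounds differ in scope. Proposition 9(a) holds environment by environment. It concerns controllers that, like the UCB algorithm of [1], decide from rewards alone. Proposition 9(b) is a worst-case statement for given steady-state rewards. Its environments emit no observations beyond the rewards, so it also covers controllers that read observations.

Definition 1 gives each iteration the same weight, whatever its length. The $\log^*n$ rate is therefore a statement about iterations. When the objective is total reward and the schedule can be chosen, the relevant guarantee is the one for $T_n=1$.

## 4 Examples

With input $H\ge H_*$, Propositions 3, 7 and 9 give the following optimal worst-case contribution of each expert $e\ne e^*$.

| Schedule | Contribution to $\mathbb E\,r(n)$ |
|---|---|
| $T_n=1$ | $\sim(\Delta_e/J_e)\log n$ |
| $T_n\sim c(\log n)^\beta$, $0<\beta<1$ | $\sim\Delta_e(\log n)^{1-\beta}/((1-\beta)cJ_e)$ |
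| $T_n\sim c\log n$ | $\sim\Delta_e\log\log n/\log(1+cJ_e)$ |
| $T_n\sim c(\log n)^\beta$, $\beta>1$ | $\sim\Delta_e\log\log\log n/\log\beta$ |
| Polynomial | $\Delta_e\log^*n+O(1)$ |

For their grid world, Mazumdar et al. [1] report gaps $0.71$, $0.66$ and $0.65$, with $K_*=2.02$ and $c=0.1$. With these values, the coefficient of $\log n$ in their bound is at least $\sum_{e\ne e^*}32/\Delta_e+K_*/c>160$. Under the same ergodicity assumption, the optimal regret is $2.02\log^*n+O(1)$.

This compares guarantees, and we have not run simulations. Since $\log^*n\le4$ for $n\le10^{10^6}$, the additive term matters at every practical horizon. Proposition 7(c) bounds that term when $H$ is known. For the prior-free input, our proof gives a term exponential in $H_*$.

## 5 Conclusion

On linearly growing schedules, and on all polynomial ones, the optimal regret of online expert selection is $(\sum_e\Delta_e)\log^*n+O(1)$. It is attained without knowledge of the mixing constants and without a condition on the size of the gaps. Given a bound on the span of the best expert alone, the same algorithm has the optimal worst-case leading term on every nondecreasing schedule, including the one that measures regret in MDP steps.

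Two questions remain open. One is the best additive term on polynomial schedules. The other is the optimal coefficient for an individual environment when $T_n=1$, where frequent switching may outperform every expert.

## Appendix A: Proof of Proposition 3

(a) Put $u_k=(\alpha/2)\log n_k$ and $v_k=2\alpha'\log n_k$. For large $k$,
$$u_{k+1}\ge\tfrac\alpha2\exp(2u_k)\ge\exp(u_k),\qquad v_{k+1}\le2\alpha'\exp(v_k/2)\le\exp(v_k).$$
Hence $\log^*u_k\ge k-O(1)$ and $\log^*v_k\le k+O(1)$. Since $u_k\le n_k\le\exp(\exp v_k)$ for large $k$, we get $\log^*n_k=k+O(1)$. This proves (a).

For (b) and (c), put $B_k=\sum_{1\le j<k}T_{g_j}$. As $G_\varphi(n)=o(n)$, there are arbitrarily large $k$ with $g_k-1>g_{k-1}$. For such $k$, the minimality of $g_k$ gives
$$\varphi(g_k-1)\le B_k<\varphi(g_k).$$
The increments of $\varphi$ tend to zero. So if $k$ is large, then $B_{k+1}\ge B_k+1\ge\varphi(g_k+1)$, and hence $g_{k+1}-1>g_k$. By induction the display holds for all large $k$, and
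$$\varphi(g_{k+1})=\varphi(g_k)+T_{g_k}+o(1).\tag{11}$$

(b) By (11), the sequence $g_k$ satisfies the hypothesis of (a) with $\alpha=p_0/(2q)$ and $\alpha'=p_1+1$.

(c) With $x_k=\log(g_k+3)$, equation (11) reads $x_{k+1}=x_k+(cI+o(1))x_k^\beta$.

- If $\beta<1$, the increments of $x_k^{1-\beta}$ tend to $(1-\beta)cI$.
- If $\beta=1$, the increments of $\log x_k$ tend to $\log(1+cI)$.
- If $\beta>1$, the increments of $\log\log x_k$ tend to $\log\beta$.

Summing the increments and solving for $k$ gives the three formulas. ∎

## Appendix B: Proof of Proposition 4

(a) The admissible laws are $\nu=(1-x-u,\,u,\,u,\,x-u)$ with $0\le u\le\min(x,1-x)$. Lower semicontinuity follows from that of $\mathrm{KL}$ and compactness.

Both arguments of $\mathrm{KL}$ in (4) are affine in $(u,x)$ for fixed $\mu$, and in $(u,\mu)$ for fixed $x$. By joint convexity of $\mathrm{KL}$, the function $J_H$ is convex in each variable. It is nonnegative and vanishes when $x=\mu$. This gives the monotonicity in $x$ and $\mu$.

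For $H'\ge H$, put $p=(H+1)/(H'+1)$. Then $Q_{H',\mu}=pQ_{H,\mu}+(1-p)\mathrm{Id}$. Replacing $\nu$ by $p\nu+(1-p)\,\pi_x\otimes\mathrm{Id}$ and using convexity gives $J_{H'}\le pJ_H$.

(b) The last inequality, together with $J_0=\mathrm{kl}$, gives the upper bound.

For the lower bound, write $\mathrm{KL}(\nu\|\nu')=\sum(\nu\log(\nu/\nu')-\nu+\nu')$, a sum of nonnegative terms. The off-diagonal masses of $\nu'=\pi_x\otimes Q_{H,\mu}$ are
$$u_0=\frac{(1-x)\mu}{H+1},\qquad u_1=\frac{x(1-\mu)}{H+1}.$$
Keep only these two terms. Their sum is smallest at $u=\sqrt{u_0u_1}$, so $J_H(x,\mu)\ge(\sqrt{u_0}-\sqrt{u_1})^2$. Now $u_0-u_1=(\mu-x)/(H+1)$, while $(\sqrt{u_0}+\sqrt{u_1})^2\le1/(H+1)$ by Cauchy–Schwarz. The bound follows.

(c) Since $\ell$ is affine, $\sum_jQ(i,j)\ell((H+1)j)=\ell(\mu+Hi)$, so $P$ is stochastic. Its stationary mean is $P(0,1)/(P(0,1)+P(1,0))$. This varies continuously from $\mu$ to $0$ as $b$ goes from $0$ to $1/(H+1)$. Choose $b$ so that it equals $x$.

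With $a=\log(\ell(\mu)/\ell(\mu+H))$, we have
$$\log\frac{P(i,j)}{Q(i,j)}=-\lambda j-\log\ell(\mu)-a(j-i).\tag{12}$$
Thus every admissible $\nu$ satisfies
$$\mathrm{KL}(\nu\|\pi_x\otimes Q)=\mathrm{KL}(\nu\|\pi_x\otimes P)-\lambda x-\log\ell(\mu).$$
The minimum is attained at $\nu=\pi_x\otimes P$. Finally, $\lambda>0$ because $\ell(\mu+H)>\ell(H+1)$ and $\ell(\mu)<1$. ∎

## Appendix C: Proof of Proposition 9(b) for Bounded Schedules

A bounded schedule is eventually equal to some $T$, and then $G_I(n)\sim\log n/(TI)$. A controller for it is also a controller for the unit schedule, with regret $Tr(n)+O(1)$ at the times in $[t_n,t_{n+1}]$. It therefore suffices to treat $T_n=1$.

On this schedule, a controller might switch often to gain reward or information. We construct an environment in which it gains almost nothing by doing so.

### C.1 An inequality for the two-state chains

Keep $\mu$ and the matrices $P_e$ from the proof of Proposition 9(b). Put
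$$\rho_e=P_e(1,1)-P_e(0,1)=\det P_e,\qquad H_e=\frac{\rho_e}{1-\rho_e}.$$
When the reward is the next state, $h(z)=H_ez$ solves (1). In particular, $H_{e^*}=H$.

Fix $e\ne e^*$, with $b,\ell,\lambda,a$ as in Appendix B. We claim that
$$\kappa_e:=a-\lambda H_e+\frac{J_eH_e}{\Delta_e}\ge0.\tag{13}$$
Write $D_0=\ell(\mu)$, $D_1=\ell(\mu+H)$ and $w=\ell(H+1)$. Then
$$\rho_e=\frac{Hw}{(H+1)D_0D_1}\ge0,$$
and (13) is equivalent to $a\Delta_e(1-\rho_e)\ge\rho_e(\lambda\Delta_e-J_e)$.

For the left side, $a\ge1-D_1/D_0=bH/D_0$. Since $D_1\le D_0$ and $1-w=b(H+1)$,
$$\Delta_e(1-\rho_e)=\mu P_e(1,0)-(1-\mu)P_e(0,1)=\frac{\mu(1-\mu)}{H+1}\Big(\frac1{D_1}-\frac w{D_0}\Big)\ge\frac{b\mu(1-\mu)}{D_1}.$$
For the right side, $\log y\le y-1$ gives
$$\lambda\Delta_e-J_e=\mu\log\frac{D_1}w+(1-\mu)\log D_0\le b\mu(1-\mu)\Big(\frac1w-1\Big)=\frac{b^2(H+1)\mu(1-\mu)}w.$$
So the left side is at least $b^2H\mu(1-\mu)/(D_0D_1)$, and the right side is at most this number. This proves (13).

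### C.2 The environment

Fix $\varepsilon\in(0,1)$. The states are $\mathcal E\cup\{\circ\}$, and the initial state is $\circ$. When $e$ is followed at step $t$, put $z_t=\mathbb I\{s_t=e\}$, draw $z_t'\sim P_e(z_t,\cdot)$, and pay $r_t=z'_t$.

- If $z'_t=1$, the next state is $e$.
- If $z'_t=0$, an independent coin decides. With probability $1-\varepsilon$ the next state is $\circ$, and with probability $\varepsilon$ it is uniform on $\mathcal E\setminus\{e\}$.

All transition probabilities are positive. Expert $e$ has steady-state reward $\bar R^e$ and bias $H_e\mathbb I\{s=e\}$. So the environment lies in $\mathcal M_H$.

For a horizon $n$, define
$$\bar N_e=\mathbb EN_e(n),\qquad Z_e=\mathbb E\sum_{t<n:\ e_t=e}(z'_t-z_t),\qquad Y_e=\mathbb E\sum_{t<n:\ e_t=e}(\mu-r_t).$$
By (1), $Y_e=\Delta_e\bar N_e+H_eZ_e$. Also $\mathbb E\,r(n)=\sum_eY_e$.

The sum in $Z_e$ telescopes over each stretch of $e$. A stretch starting at $t$ contributes at least $-z_t$, and $z_0=0$. At a switch with $t\ge1$, the event $z_t=1$ requires the $\varepsilon$-outcome of the coin at step $t-1$. That coin is independent of the controller's choices up to and including $e_t$.

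Hence $Z_e$ is at least $-\varepsilon$ times the expected number of switches to $e$ after time $0$. In particular,
$$Z_e\ge-\varepsilon\bar N_e\quad(e\ne e^*),\qquad Z_{e^*}\ge-\varepsilon\sum_{e\ne e^*}\bar N_e.\tag{14}$$
With $\bar H=\max_eH_e$, it follows that
$$\mathbb E\,r(n)\ge\sum_{e\ne e^*}(\Delta_e-2\varepsilon\bar H)\bar N_e.\tag{15}$$

### C.3 The change of measure

Take $\delta\in(0,1-\mu)$, and take $\varepsilon$ so small that $2\varepsilon\bar H$ is less than $\delta$ and less than every positive gap.

Fix $e\ne e^*$, and form a second environment by replacing $P_e$ with $Q_{H,\mu+\delta}$. It lies in $\mathcal M_H$, its best expert is $e$, and its gaps are at least $\delta$. The argument for (15) applies to it as well. Consistency in the two environments gives
$$\bar N_e\le n^{o(1)},\qquad\mathbb E'[n-N_e(n)]\le n^{o(1)}.$$
The event $F=\{N_e(n)\le n/2\}$ therefore has $\Pr(F)\to1$ and $\Pr'(F)\le n^{-1+o(1)}$.

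Let $\mathcal K$ be the relative entropy between the two laws of the first $n$ steps, hidden states included. By data processing,
$$\mathcal K\ge\mathrm{kl}\big(\Pr(F),{\Pr}'(F)\big)\ge\Pr(F)\log\frac1{\Pr'(F)}-\log2\ge(1-o(1))\log n.$$

Let $\omega=\max_{i,j}\log\big(Q_{H,\mu}(i,j)/Q_{H,\mu+\delta}(i,j)\big)$, which is nonnegative and tends to $0$ with $\delta$. By the chain rule, (12) and (1),
$$\begin{aligned}\mathcal K&\le\mathbb E\sum_{t<n:\ e_t=e}\log\frac{P_e(z_t,z'_t)}{Q_{H,\mu}(z_t,z'_t)}+\omega\bar N_e\\&=J_e\bar N_e+(\lambda H_e-a)Z_e+\omega\bar N_e\\&=\frac{J_e}{\Delta_e}Y_e-\kappa_eZ_e+\omega\bar N_e.\end{aligned}$$
By (13) and (14), $-\kappa_eZ_e\le\kappa_e\varepsilon\bar N_e$ and $Y_e\ge\Delta_e\bar N_e/2$. Therefore
$$Y_e\ge(1-o(1))\frac{\Delta_e\log n}{J_e+2\kappa_e\varepsilon+2\omega}.$$
Using (14) once more,
$$\mathbb E\,r(n)\ge\sum_{e\ne e^*}(Y_e-\varepsilon H\bar N_e)\ge\sum_{e\ne e^*}\Big(1-\frac{2\varepsilon H}{\Delta_e}\Big)Y_e.$$

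Since $I_e>J_e$, we can choose $\delta$ and then $\varepsilon$, independently of the controller, so that the right side is at least $(1-o(1))\sum_{e\ne e^*}\Delta_e\log n/I_e$. This is the required bound. ∎
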